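\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CovE}{\mathit{CovE}}
\newcommand{\err}{\mathit{err}}
\newcommand{\Nl}{N_{\mathrm{labels}}}

\title{A Short Proof of Coverage for Multi-model Online Conformal\\
Prediction with Graph-Structured Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-model online conformal prediction maintains several learning models and decides at every time step which of them builds the prediction set. The GMOCP algorithm of Hajihashemi and Shen makes this decision through a random bipartite graph, and its main guarantee is a coverage error of order $T^{-1/4}\log T$. The existing proof cuts the horizon into blocks and estimates a multinomial expansion term by term. We replace it with one summation by parts, using the fact that no selection probability can fall by more than a small fraction of itself in one step. The resulting bound has no logarithm, does not depend on the target level, and has a smaller constant. The same argument covers the variant EGMOCP. The existing proof treats every model as updated at every step. When only the sampled models are updated, the bound cannot hold on every run, and a few more lines prove it in expectation. We also show by an example that the accompanying regret bounds do not hold as stated.
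\end{abstract}

\section{Introduction}

A prediction is easier to rely on when it comes with a statement of its uncertainty. Conformal prediction supplies one in the form of a set of labels that contains the true label with a prescribed probability, provided that the data are exchangeable \citep{vovk2005}. Sequential data are often not exchangeable. Online methods therefore adjust the miscoverage level after each observation, so that the long-run frequency of errors approaches a target $\alpha$ on any data sequence \citep{gibbs2021}.

The size of the sets depends on the learning model, and the best model is rarely known in advance. \citet{hs2025} proposed GMOCP, which samples a few of $M$ candidate models through a random graph and predicts with one of them, and EGMOCP, which also uses set size as feedback. Their main coverage theorem (Theorem~1 there, repeated for EGMOCP as Theorem~3) says that this selection preserves long-run coverage. The difficulty is that the selection probabilities and the step sizes both depend on past errors. The published proof handles this by grouping the time steps into blocks, freezing the step sizes within each block, bounding the error of doing so, and estimating the change of each multinomial term in the selection probabilities. This paper gives a proof that needs none of these steps.

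\medskip\noindent\textbf{Related work:}
\citet{gibbs2021} proved coverage for a constant step size by showing that the level stays bounded and telescoping its updates. We use their boundedness argument. \citet{bhatnagar2023} treated scale-free gradient descent \citep{orabona2018} by a grouping argument. That argument is the model for the proof of \citet{hs2025}, who sum by parts inside each block. For an earlier multi-model algorithm, \citet{hs2024} give a coverage bound that depends on a smoothness measure of the weights. The follow-up \citet{hs2026} describes GMOCP again, without proofs.

The closest work in technique is \citet[Theorem~2]{angelopoulos2024}. For a single model, they sum by parts over the whole horizon and bound the coverage error by the total variation of the inverse step sizes. Our Lemma~\ref{lem:abel} is a weighted, one-sided form of their computation. The idea that a mixture of experts inherits coverage when its exponential weights move slowly appears in \citet{gibbs2024}; see \citet{jun2026} for a Bayesian variant. Dividing by the probability of an update is the device used for intermittent feedback by \citet{zhao2024} and \citet{wang2025}. They divide inside the algorithm, whereas we do so only in the analysis. What we add is that the selection probabilities of GMOCP are built from ratios of weights, so their \emph{relative} change can be read off directly, and that this is all that summation by parts requires. No result from these papers is assumed in our proofs.

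\medskip\noindent\textbf{Contributions.} The paper establishes three results.\\
\textbf{I)} We give a short proof of the coverage theorem for GMOCP and EGMOCP together, in the setting of the original proof and with a stronger bound (Theorem~\ref{th:full}). The complete argument is Appendix~\ref{pr:full}.\\
\textbf{II)} We extend the bound, in expectation, to the algorithm as printed, which updates only the sampled models (Theorem~\ref{th:sampled}). The original proof does not cover this case.\\
\textbf{III)} We show that the regret bounds of \citet[Theorems~2 and~4]{hs2025} cannot be recovered, since the regret can be linear (Proposition~\ref{prop:regret}). The coverage proofs do not use this example.

\section{Preliminaries}

This section fixes the notation for prediction sets and losses. The label set is $\mathcal{Y}=\{1,\dots,\Nl\}$ and the target miscoverage is $\alpha\in(0,1)$. At time $t$, each model $m\in[M]$ gives each label $y$ a non-conformity score $s_t^m(y)$, and the true label $Y_t$ is revealed after the prediction. The scores and labels are arbitrary.

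For a level $a\in\mathbb{R}$, put $k=\lceil t(1-a)\rceil$. The set $C_t^m(a)$ consists of the labels whose score is at most the $k$th smallest of $s_1^m(Y_1),\dots,s_{t-1}^m(Y_{t-1})$. As usual, it is empty if $k\le 0$ and equals $\mathcal{Y}$ if $k\ge t$. Hence
\begin{equation}\label{eq:extreme}
C_t^m(a)=\mathcal{Y}\ \text{ for } a\le 0,\qquad C_t^m(a)=\emptyset\ \text{ for } a\ge 1,
\end{equation}
and $\bar\alpha_t^m:=\sup\{a: Y_t\in C_t^m(a)\}$ lies in $[0,1]$. Model $m$ keeps its own level $\alpha_t^m$. Its error, gradient and loss are
\[
\err_t^m=\I\{Y_t\notin C_t^m(\alpha_t^m)\},\qquad
g_t^m=\err_t^m-\alpha,\qquad
L_t^m=L(\bar\alpha_t^m,\alpha_t^m),
\]
where $L(\bar a,a)=\alpha(\bar a-a)-\min\{0,\bar a-a\}$ is the pinball loss. Note that $0<|g_t^m|<1$ and $0\le L(\bar a,a)\le|\bar a-a|$.

\section{Methodology}

Subsection~\ref{sec:alg} recalls the two algorithms and the bound to be proved. Subsection~\ref{sec:full} states our version of that bound, and Subsection~\ref{sec:sampled} extends it to sampled updates. Subsection~\ref{sec:regret} turns to regret.

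\subsection{Graph-based Model Selection}\label{sec:alg}

Each model has a weight $w_t^m>0$. Write $w_t(S)=\sum_{m\in S}w_t^m$ and $W_t=w_t([M])$. The graph joins each of $J$ selective nodes to at most $N$ models, as described in Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{GMOCP ($\beta=0$) and EGMOCP ($0<\beta<1$) of \citet{hs2025}}\label{alg:main}
\begin{algorithmic}
\REQUIRE step sizes $\eta,\epsilon>0$, exploration rate $\eta_e\in(0,1]$, $w_1^m=1/M$ and $\alpha_1^m\in[0,1]$.
\FOR{$t\in[T]$}
\STATE Set $p_t^m=(1-\eta_e)\,w_t^m/W_t+\eta_e/M$ for $m\in[M]$.
\STATE For each node $j\in[J]$, make $N$ independent draws from $p_t$, and let $S_t^j$ be the set of models drawn.
\STATE Pick a node $j$ with probability proportional to $w_t(S_t^j)$, and set $S_t=S_t^j$.
\STATE Pick $\hat m\in S_t$ with probability $w_t^{\hat m}/w_t(S_t)$, and output $C_t^{\hat m}(\alpha_t^{\hat m})$.
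\STATE Observe $Y_t$, then update the weights by \eqref{eq:weights} and the levels by \eqref{eq:levels}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $b=\lfloor\log_2J\rfloor$ and $q_t^m=1-(1-p_t^m)^N$, the weights follow
\begin{equation}\label{eq:weights}
w_{t+1}^m=w_t^m e^{-x_t^m},\qquad
x_t^m=\epsilon\left((1-\beta)\frac{L_t^m}{2^b q_t^m}+\beta\,|C_t^m(\alpha_t^m)|\right)\I\{m\in S_t\}.
\end{equation}
Let $I_t^m\in\{0,1\}$ indicate whether the level of model $m$ is updated at time $t$. Then
\begin{equation}\label{eq:levels}
\alpha_{t+1}^m=\alpha_t^m-\eta\,I_t^m\,\frac{g_t^m}{D_t^m},\qquad
D_t^m=\Big(\sum_{\tau\le t}(g_\tau^m)^2\Big)^{1/2}.
\end{equation}
Two conventions for $I_t^m$ occur in \citet{hs2025}. Their coverage proof applies the gradient step to every model at every time, so that $I_t^m=1$. We call this \emph{full updates}. Their pseudocode has $I_t^m=\I\{m\in S_t\}$, which we call \emph{sampled updates}. In the second case one may also restrict the sum in $D_t^m$ to the times at which $m$ is updated. This changes nothing below, since we use only that $D_t^m$ is nondecreasing, is at most $\sqrt t$, and is at least $|g_t^m|$ when $I_t^m=1$.

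For probability vectors $\mu_1,\dots,\mu_T$ on $[M]$, define
\[
\CovE(T;\mu)=\bigg|\frac1T\sum_{t=1}^T\sum_{m=1}^M\mu_t^m\,\err_t^m-\alpha\bigg|
=\frac1T\bigg|\sum_{m=1}^M\sum_{t=1}^T\mu_t^m g_t^m\bigg|.
\]
The coverage error of \citet{hs2025} is $\CovE(T):=\CovE(T;\pi)$, where $\pi_t$ is the distribution of a model picked by weight from the set of $N$ independent draws:
\begin{equation}\label{eq:pi}
\pi_t^m=\sum_{\substack{(m_1,\dots,m_N)\in[M]^N\\ m\in\{m_1,\dots,m_N\}}}
p_t^{m_1}\cdots p_t^{m_N}\,\frac{w_t^m}{w_t(\{m_1,\dots,m_N\})}.
\end{equation}
Collecting the tuples by multiplicity gives their multinomial formula. Their Theorems~1 and~3 state that, for positive constants $B$ and $B_2$,
\begin{equation}\label{eq:target}
\CovE(T)\le T^{-\frac14}\left(2M+\frac{2\sqrt2\,M(1+\eta)}{\eta}
+\frac{2M(1+\eta)}{\eta}B_2B\,(1+o(1))+\frac{M}{\alpha^3}\log T\right).
\end{equation}
Their proofs set $\epsilon=T^{-3/4}$, take $B_2=M^N$ (the sum of the multinomial coefficients), and take
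\begin{equation}\label{eq:B}
B=2(N+1)\left((1-\beta)\frac{(1+\eta)M}{2^b\eta_e}+\beta\Nl\right),
\end{equation}
which they call $B_1$ for GMOCP and $C_1$ for EGMOCP. We keep this value of $B$.

\subsection{Coverage under Full Updates}\label{sec:full}

By \eqref{eq:levels}, the sum $\sum_t\pi_t^mg_t^m$ is a combination of the increments of the bounded sequence $\alpha_t^m$, with coefficients $\pi_t^mD_t^m/\eta$. Such a sum is controlled by the last coefficient and by the total amount that the coefficients \emph{fall}. Since $D_t^m$ never falls, it is enough that $\pi_t^m$ loses at most a fraction $B\epsilon/2$ of its value in each step. This gives the following theorem (see Appendix~\ref{pr:full} for the proof).

\begin{theorem}\label{th:full}
Under full updates, for all $T\ge1$ and $\epsilon>0$, every run of GMOCP or EGMOCP satisfies
\[
\CovE(T)\le\frac{1+2\eta}{\eta}\left(\frac1{\sqrt T}+\frac{B\epsilon\sqrt T}{2}\right).
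\]
In particular, $\epsilon=T^{-3/4}$ gives $\CovE(T)\le T^{-1/4}(1+\eta)(2+B)/\eta$. Thus \eqref{eq:target} holds for every $B_2\ge1$, with the $o(1)$ term equal to zero.
\end{theorem}

Compared with \eqref{eq:target} at $B_2=M^N$, the term $M\alpha^{-3}\log T$ is gone and the coefficient of $B$ is smaller by a factor of $2M^{N+1}$.

\subsection{Coverage under Sampled Updates}\label{sec:sampled}

Two things need care for the algorithm as printed. First, \eqref{eq:target} can fail on individual runs. Take $M=2$, $N=J=1$ and $\alpha=\alpha_1^m=1/4$, and let the true-label scores of the second model be strictly increasing. With positive probability that model is never drawn. Its level then stays at $1/4$, it errs at every $t\ge4$, and $\pi_t$ gives it probability at least $1/2$. On such a run $\CovE(T)\ge 1/4-3/(2T)$. We therefore bound the expectation of the coverage error.

Second, the node is chosen after the graph is drawn, and heavy nodes are favored. So $\pi_t$ is the distribution of $\hat m$ when $J=1$, but not in general. Let $\F_t$ contain the whole past together with the scores and label at time $t$. We assume that the choices at time $t$ use fresh randomness, independent of $\F_t$. The data may still depend on earlier choices. Define the true probabilities
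\[
\hat\pi_t^m=\mathbb{P}(\hat m=m\mid\F_t),\qquad r_t^m=\mathbb{P}(m\in S_t\mid\F_t).
\]
The next theorem covers both $\hat\pi$ and $\pi$ (see Appendix~\ref{pr:sampled} for the proof).

\begin{theorem}\label{th:sampled}
Let $(\mu,K)$ be either $(\hat\pi,1)$ or $(\pi,(M/\eta_e)^J)$. Under sampled updates, for all $T\ge1$ and $\epsilon>0$, GMOCP and EGMOCP satisfy
\[
\E\,\CovE(T;\mu)\le\frac{KM}{\eta}\left(\frac{1+3\eta}{\sqrt T}+(1+2\eta)JB\epsilon\sqrt T\right).
\]
For $\epsilon=T^{-3/4}$, this is at most the right side of \eqref{eq:target}, with $B_2=J$ in the first case and $B_2=K(J+2/B)$ in the second.
\end{theorem}

If $\err_t$ is the error of the set that is actually output, then $|\frac1T\sum_t\E[\err_t]-\alpha|\le\E\,\CovE(T;\hat\pi)$. So the first case bounds the true expected miscoverage of the printed algorithm.

\subsection{Regret}\label{sec:regret}

Theorems~2 and~4 of \citet{hs2025} state a bound of order $T^{3/4}$ on $R(T;\pi)$, where
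\[
R(T;\mu)=\sum_{t=1}^T\sum_{m=1}^M\mu_t^mL_t^m-\min_{m,a}\sum_{t=1}^TL(\bar\alpha_t^m,a).
\]
Their proofs identify $q_t^m$ with $r_t^m$. For $J>1$ these differ: a light model enters $S_t$ less often than $q_t^m$ predicts, so its loss is underestimated and its weight recovers. The following example uses the parameter values chosen in those proofs (see Appendix~\ref{pr:regret}).

\begin{proposition}\label{prop:regret}
Let $M=J=2$, $N=1$, $\alpha=1/2$, $\epsilon=T^{-1/2}$, $\eta_e=T^{-1/4}$ and $\beta\in\{0,T^{-1/2}\}$. Fix $\eta>0$, $\Nl$, either update convention, and $\mu\in\{\pi,\hat\pi\}$. There is $c>0$ such that, for every large $T$, some fixed sequence of scores gives $\E\,R(T;\mu)\ge cT$.
\end{proposition}

\section{Conclusion}

The coverage theorem for GMOCP and EGMOCP follows from two facts: each level stays in a bounded interval, and each selection probability changes by a small factor in one step. One summation by parts combines them into a bound stronger than the original. The same two facts give coverage in expectation when only the sampled models are updated. As in the original analysis, the bounds vanish only when $\epsilon=o(T^{-1/2})$. The regret bounds fail already with two selective nodes, so a general regret guarantee at those parameter values would require a change to the algorithm.

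\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:full}}\label{pr:full}

The two lemmas below hold on every run, under either update convention. A level moves by at most $\eta$ in one step. By \eqref{eq:extreme}, it cannot decrease when it is below $0$ and cannot increase when it is above $1$. Hence, by induction,
\begin{equation}\label{eq:range}
-\eta\le\alpha_t^m\le1+\eta .
\end{equation}

\begin{lemma}\label{lem:abel}
Let $\delta\ge0$, and let $\rho_1,\dots,\rho_T\ge0$ satisfy $\rho_{t+1}\ge e^{-\delta}\rho_t$. Then, for every model $m$,
\[
\bigg|\sum_{t=1}^T\rho_tI_t^mg_t^m\bigg|\le\frac{1+2\eta}{\eta}\sqrt T\,\Big(\rho_T+\delta\sum_{t<T}\rho_t\Big).
\]
\end{lemma}

\begin{proof}
Put $c_t=\rho_tD_t^m$. Since $D_t^m$ is nondecreasing and at most $\sqrt T$, we have $c_t-c_{t+1}\le(1-e^{-\delta})c_t\le\delta\rho_t\sqrt T$. So, for any numbers $z_t\in[0,1+2\eta]$,
\[
\sum_{t=1}^Tc_t(z_{t+1}-z_t)
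=c_Tz_{T+1}-c_1z_1+\sum_{t<T}(c_t-c_{t+1})z_{t+1}
\le(1+2\eta)\sqrt T\,\Big(\rho_T+\delta\sum_{t<T}\rho_t\Big).
\]
By \eqref{eq:range}, we may take $z_t=1+\eta-\alpha_t^m$ or $z_t=\eta+\alpha_t^m$. By \eqref{eq:levels}, the left side is then $\pm\eta\sum_t\rho_tI_t^mg_t^m$.
\end{proof}

Call $f(w)/h(w)$ a \emph{weight ratio} if $f$ and $h$ are nonzero linear forms in $w=(w^1,\dots,w^M)$ with nonnegative coefficients. Put $\kappa=B\epsilon/(2(N+1))$.

\begin{lemma}\label{lem:ratio}
If $P$ is a sum of products of at most $n$ weight ratios, then $e^{-n\kappa}P(w_t)\le P(w_{t+1})\le e^{n\kappa}P(w_t)$.
\end{lemma}

\begin{proof}
We have $0\le L_t^m\le1+\eta$ by \eqref{eq:range}, and $q_t^m\ge p_t^m\ge\eta_e/M$. So \eqref{eq:weights} and \eqref{eq:B} give $0\le x_t^m\le\kappa$. In one step, each weight, and hence each of the linear forms, is multiplied by a factor in $[e^{-\kappa},1]$. Each weight ratio is therefore multiplied by a factor in $[e^{-\kappa},e^{\kappa}]$. Multiplying and adding these bounds gives the claim.
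\end{proof}

Now $p_t^m=\big((1-\eta_e)w_t^m+\eta_eW_t/M\big)/W_t$ is a weight ratio, so each term of \eqref{eq:pi} is a product of $N+1$ weight ratios. By Lemma~\ref{lem:ratio}, $\pi_{t+1}^m\ge e^{-\delta}\pi_t^m$ with $\delta=B\epsilon/2$. Apply Lemma~\ref{lem:abel} with $\rho_t=\pi_t^m$ and $I_t^m=1$, and sum over $m$. Since $\sum_m\pi_t^m=1$,
\[
T\cdot\CovE(T)\le\frac{1+2\eta}{\eta}\sqrt T\,(1+\delta T),
\]
which is the first claim. The second follows from $1+2\eta\le2(1+\eta)$ and $T^{-1/2}\le T^{-1/4}$.\qed

\subsection{Proof of Theorem~\ref{th:sampled}}\label{pr:sampled}

An outcome of step $t$ consists of the $NJ$ draws $m_{i,n}$, a node $j$, and a model $m\in S_t^j$. Given $\F_t$, its probability is
\[
\Big(\prod_{i,n}p_t^{m_{i,n}}\Big)\frac{w_t(S_t^j)}{\sum_iw_t(S_t^i)}\cdot\frac{w_t^m}{w_t(S_t^j)}
=\Big(\prod_{i,n}p_t^{m_{i,n}}\Big)\frac{w_t^m}{\sum_iw_t(S_t^i)} .
\]
Thus $r_t^m$ and $\hat\pi_t^m$, like $\pi_t^m$, are sums of products of at most $NJ+1$ weight ratios. Put $\rho_t^m=\mu_t^m/r_t^m$. Lemma~\ref{lem:ratio} gives $\rho_{t+1}^m\ge e^{-\delta}\rho_t^m$ with $\delta=JB\epsilon\ge2(NJ+1)\kappa$. Also $\rho_t^m\le K$. For $\mu=\hat\pi$ this holds because $\hat m\in S_t$. For $\mu=\pi$ it holds because $m\in S_t$ whenever the first draw of every node is $m$, so that $r_t^m\ge(\eta_e/M)^J$.

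Let $Z_t=\sum_m\rho_t^mI_t^mg_t^m$. Then $|Z_t|\le KM$ and $\E[Z_t\mid\F_t]=\sum_m\mu_t^mg_t^m$. By Lemma~\ref{lem:abel}, on every run,
\[
\Big|\sum_{t=1}^TZ_t\Big|\le KM\,\frac{1+2\eta}{\eta}\sqrt T\,(1+\delta T).
\]
The martingale differences $Z_t-\E[Z_t\mid\F_t]$ are orthogonal and have second moments at most $(KM)^2$. So the expected absolute value of their sum is at most $KM\sqrt T$. Adding the two bounds and dividing by $T$ proves the inequality. The comparison with \eqref{eq:target} follows from $1+2\eta\le2(1+\eta)$, together with $(1+3\eta)/\eta=2+(1+\eta)/\eta$ in the first case and $1+3\eta\le4(1+\eta)$ in the second.\qed

\subsection{Proof of Proposition~\ref{prop:regret}}\label{pr:regret}

We write the two model indices as $(1)$ and $(2)$. Independently for each $t$ and $m$, let $s_t^m(Y_t)$ equal $t$ with probability $m/4$ and $-t$ otherwise. Fix the labels and all other scores arbitrarily. Each true-label score is a new maximum or a new minimum, so $\bar\alpha_t^m$ equals $1/t$ with probability $m/4$ and $1$ otherwise. Since $L(\bar a,a)=|\bar a-a|/2$, for every $a$ we have
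\[
\E\,L(\bar\alpha_t^m,a)\ge m\lambda_t,\qquad\lambda_t:=(1-1/t)/8,
\]
with equality for $m=1$ and $a=1$. The weights and levels at time $t$ depend only on earlier steps. Comparing with $m=1$ and $a=1$ therefore gives
\begin{equation}\label{eq:reglower}
\E\,R(T;\mu)\ge\sum_{t=1}^T\lambda_t\,\E\,\mu_t^{(2)} .
\end{equation}

Put $\theta_t=p_t^{(2)}$ and $v_t=w_t^{(2)}/W_t$. Take $T$ so large that $\eta_e,\beta\le1/2$ and $\kappa\le1$, which is possible since $\kappa=O(T^{-1/4})$. Then $v_t\le2\theta_t$. Here $q_t^m=p_t^m$, and a model is selected if both nodes draw it, or if exactly one does and that node is picked. Hence
\[
\frac{r_t^{(1)}}{q_t^{(1)}}=1-\theta_t+2\theta_t(1-v_t)\ge1-\theta_t,\qquad
\theta_t\le\frac{r_t^{(2)}}{q_t^{(2)}}=\theta_t+2(1-\theta_t)v_t\le5\theta_t .
\]
In particular, both $\pi_t^{(2)}=\theta_t$ and $\hat\pi_t^{(2)}=r_t^{(2)}$ are at least $\theta_t^2$. Writing $\E_t$ for expectation given the first $t-1$ steps, \eqref{eq:weights} yields
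\[
\E_t\,x_t^{(1)}\ge\frac{\epsilon}{4}\lambda_t(1-\theta_t),\qquad
\E_t\,x_t^{(2)}\le\frac{5\epsilon}{2}(1+\eta)\theta_t+\frac{\Nl}{T}.
\]

We now apply the usual potential argument for exponential weights \citep{littlestone1994}, with the \emph{worse} model as the comparator. Since $1-e^{-x}\ge x/2$ on $[0,1]$, we have $W_{t+1}/W_t\le1-(1-v_t)x_t^{(1)}/2$. Together with $W_{T+1}\ge w_{T+1}^{(2)}$, this gives
\[
\frac12\sum_{t=1}^T(1-v_t)x_t^{(1)}\le\ln\frac{W_1}{W_{T+1}}\le\ln2+\sum_{t=1}^Tx_t^{(2)} .
\]
Take expectations, multiply by $8/\epsilon$, and use $(1-v_t)(1-\theta_t)\ge1-3\theta_t$ and $\lambda_t\le1/8$. The result is
\[
\sum_{t=1}^T\lambda_t\le\Big(\frac38+20(1+\eta)\Big)\sum_{t=1}^T\E\,\theta_t+8\sqrt T\,(\ln2+\Nl).
\]
Since $\lambda_t\ge1/16$ for $t\ge2$, it follows that $\sum_t\E\,\theta_t\ge c_0T$ for all large $T$, where $c_0>0$ depends only on $\eta$. By \eqref{eq:reglower} and the Cauchy--Schwarz inequality, $\E\,R(T;\mu)\ge(c_0^2T-1)/16$. This expectation is an average over finitely many score sequences, so at least one of them has expected regret this large.\qed

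\end{document}
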